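# Testing for Slowly Moving Anomalies: Error Exponents and the Gain from Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent probes one of $M$ components at a time, through noise, to verify that none is anomalous. If the anomaly stays in place, open-loop probing is known to attain the optimal Neyman–Pearson exponent. Here the anomaly moves as a hidden Markov chain, and log-likelihood ratios are assumed to be bounded. For identical components and an anomaly that relocates uniformly with probability $q$ per step, the optimal exponent is determined up to a factor $1+o(1)$ as $q\to0$, uniformly in $M$. Probing the most suspicious component attains it. In the same limit, the best open-loop exponent is $1/M$ times a Rényi divergence, up to $o(1/M)$. Consequently, for $q=M^{-a}$ and $M\to\infty$, adaptivity multiplies the exponent by an explicit constant greater than one if $a>1$, and by order $\log M$ if $0<a\le1$. For heterogeneous components with divergences bounded below, and any irreducible chain that moves with probability at most $M^{-a}$, the exponent is asymptotically bracketed within a constant factor by two principal-eigenvalue optimizations. Both ends of the bracket can be attained.

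## I. Introduction

Suppose that at most one of $M$ components is anomalous, and that an agent with $N$ noisy probes must decide whether the system is safe. A safe system must be accepted with high probability. Subject to this, the probability of accepting an unsafe system should be as small as possible.

Kartik, Nayyar and Mitra [1] showed that for identical components the latter probability decays at rate $D/M$, where $D$ is the Kullback–Leibler divergence of one observation. A schedule fixed in advance attains this rate. They also showed that a deterministic adaptive strategy (DAS), which always probes the most suspicious component, is second-order optimal. In their model, therefore, adaptivity affects only lower-order terms.

That conclusion relies on the anomaly never moving. An intruder in a network or a transmitter in a scanned band does move, and a component cleared earlier may now be anomalous. The exponent then becomes the value of an average-reward control problem on the simplex of posteriors. We ask what this value is, whether DAS still attains it, and how much is lost without adaptivity.

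Our contributions, all for bounded log-likelihood ratios, are as follows.

1. For heterogeneous components and any irreducible chain that moves with probability at most $M^{-a}$, we bound the exponent above and, as $M\to\infty$, below by the values of two search problems without false alarms. The two values differ by a bounded factor (Theorem 1).
2. For identical components and uniform relocation with probability $q$, the exponent is $(1+o(1))G(qM)M^{-\kappa(q)}$ as $q\to0$, uniformly in $M$. The functions $G$ and $\kappa$ are explicit, and DAS attains this exponent (Theorem 2). This is our main result.
3. In the same model and limit, we characterize the best open-loop exponent (Theorem 3). When $q$ is polynomially small in $M$, the gain from adaptivity appears in the exponent itself, and it can be unbounded.

### A. Related Work

Active hypothesis testing originates with Chernoff [3]; see also [4]. For a simple null and finitely many memoryless alternatives, open-loop strategies attain the Neyman–Pearson exponent [2], [5]. Adaptivity can help when the null is composite [6]. In our problem the null is simple and memoryless. Probing the most likely location of a *stationary* target has been studied since [7]; see also [8].

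The closest model is that of Castro and Tánczos [9], whose uniform relocation dynamics we use. With Gaussian noise and, for one anomaly, on the order of $M$ probes, they study the order of the signal amplitude needed for detection. They leave the regime of many more probes open. We treat that regime for fixed distributions with bounded log-likelihood ratios, and obtain sharp constants. In [10] an anomaly switches on and off at a fixed location. In [11] it moves, but all components are observed at every step. Search for a moving target without false alarms is treated in [12], [13].

Several ingredients below are borrowed. The converse in Theorem 1 extends the confidence decomposition of [1] to paths. Abandoning a component as soon as it looks normal, and the logarithmic savings this gives, are known from [14], [15]. The constant $\gamma$ below is classical in sequential analysis [16]. Lemma 3 uses the monotone case of optimal stopping [17], and Theorem 3(a) uses a calculation familiar from the random energy model [18].

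### B. Notation

Logarithms are natural. For $w\in\mathbb R_+^M$, let $|w|=\sum_j w(j)$ and $\langle w\rangle=|w|/M$. Scalar functions and the addition of scalars act on vectors entrywise. The spectral radius is denoted by $\operatorname{sr}$, and derivatives of concave functions are right derivatives. Expectations are under the safe hypothesis unless stated otherwise.

## II. Problem Formulation

Let $\mathcal U=\{1,\dots,M\}$ with $M\ge2$. At time $n$ the agent selects $U_n\in\mathcal U$, possibly at random, using the information $I_n=(U_{1:n-1},Y_{1:n-1})$. It then observes $Y_n$.

If the system is safe, $Y_n$ has conditional density $p_0^{U_n}$. If it is unsafe, an anomaly follows a Markov chain $X_n$ on $\mathcal U$ that is unaffected by the probes. The chain has initial law $\rho_1$ and an irreducible transition matrix $P$ with positive diagonal. The conditional density of $Y_n$ is then $p_1^{U_n}$ if $U_n=X_n$, and $p_0^{U_n}$ otherwise. The system is *homogeneous* if the densities do not depend on the component, and we then omit the component index.

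**Assumption 1.** For every $j$, $|\log(p_0^j/p_1^j)|\le B$ and $D_j\doteq D(p_0^j\|p_1^j)\ge D_{\min}>0$.

After $N$ probes the agent makes a declaration. Let $\psi_N$ and $\phi_N$ be the probabilities of declaring "safe" when the system is safe and unsafe, respectively. The problem is to find
$$\phi_N^*\doteq\inf\{\phi_N:\ \psi_N\ge1-\epsilon_N\},\tag{P}$$
where the infimum is over all selection and inference strategies.

**Assumption 2.** $\limsup\epsilon_N<1$ and $\log\epsilon_N=o(N)$.

Both assumptions are in force throughout. Define $R^*=\lim-\frac1N\log\phi_N^*$. Define $R^{\rm ol}$ in the same way for *open-loop* strategies, which draw $U_{1:N}$ before observing anything. For a fixed selection strategy $g$, let $R^g$ be the corresponding lower limit under optimal inference.

Put $L_n=p_1^{U_n}(Y_n)/p_0^{U_n}(Y_n)$ and define weights by
$$w_1=\rho_1,\qquad w_n^+(j)=w_n(j)L_n^{\mathbb 1\{j=U_n\}},\qquad w_{n+1}=w_n^+P.$$
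Then $\mathcal C_N\doteq-\log|w_{N+1}|$ is the log-likelihood ratio of safe against unsafe, called the *confidence* in [1]. The posterior location of the anomaly is $w_n/|w_n|$. DAS probes a component that maximizes $w_n(j)$.

**Lemma 1.** (a) The limits $R^*$ and $R^{\rm ol}$ exist and do not depend on $\rho_1$ or $(\epsilon_N)$. Each equals $\lim\frac1N\sup_g\mathbb E^g\mathcal C_N$, with the supremum over the corresponding class.

(b) If $\mathbb E^g[\mathcal C_{n+T}-\mathcal C_n\mid I_{n+1}]\ge T\lambda-c$ for some $c$ and all $n,T$, then $R^g\ge\lambda$.

*Proof.* See Appendix A. ∎

From now on $\rho_1$ is uniform.

## III. Main Results

**Definition 1.** For a given component, let $S_n$ be the sum of $n$ independent copies of $\log(p_0(Y)/p_1(Y))$ with $Y\sim p_0$. Define
$$\tau=\min\{n:S_n>0\},\qquad H=S_\tau,\qquad t=\mathbb E\tau,\qquad\gamma=\frac{\mathbb E[1-e^{-H}]}{t}.$$

Wald's identity gives $\mathbb EH=tD$. A change of measure shows that $\tau=\infty$ with probability $\gamma t$ under $p_1$. Since $0<H\le B$,
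$$\frac{1-e^{-B}}{B}\,D\le\gamma<D.\tag{1}$$

### A. Heterogeneous Systems with General Motion

For $k,c\in\mathbb R_+^M$, define
$$\lambda(k)=-\log\operatorname{sr}\big(\operatorname{diag}(e^{-k_j})P\big),\qquad\Lambda(c)=\max_{\alpha}\lambda\big((\alpha_jc_j)_j\big),$$
where $\alpha$ ranges over distributions on $\mathcal U$. Thus $\Lambda(c)$ is the best decay rate of the miss probability under a constant allocation of effort in the exponential search model of [12]. Write $\mathbf D=(D_j)_j$ and $\boldsymbol\gamma=(\gamma_j)_j$.

**Theorem 1.** We always have $R^*\le\Lambda(\mathbf D)$. If $a>0$ is fixed and $P(j,j)\ge1-M^{-a}$ for all $j$, then as $M\to\infty$,
$$R^*\ge(1-o(1))\,\Lambda(\boldsymbol\gamma)\ge(1-o(1))\,\frac{1-e^{-B}}B\,\Lambda(\mathbf D).$$
The rate of convergence depends only on $a$, $B$ and $D_{\min}$.

**Remark 1.** Substituting $P=I$ gives $\Lambda(\mathbf D)=(\sum_j1/D_j)^{-1}$, the exponent of [1]. The factor $(1-e^{-B})/B$ is at least $1-B/2$, so the two bounds nearly coincide when individual observations are weak.

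### B. Homogeneous Systems with Uniform Relocation

Now fix $p_0$ and $p_1$. At each step, with probability $q$, let the anomaly be placed at a fresh uniform location:
$$P(i,j)=(1-q)\mathbb 1\{i=j\}+q/M.\tag{2}$$
Let $L=p_1(Y)/p_0(Y)$ with $Y\sim p_0$. Put $\Gamma(s)=\mathbb EL^s$ and $\bar D=D(p_1\|p_0)$.

**Definition 2.** For small $q$, let $\kappa(q)$ be the unique root in $(1,2)$ of
$$(1-q)^\kappa\,\Gamma(\kappa)=1.$$

The root exists and is unique because $\log\Gamma$ is convex, $\Gamma(1)=1$ and $\Gamma(2)>1$. By the implicit function theorem, $\kappa$ is smooth near zero and $\kappa(q)=1+q/\bar D+O(q^2)$.

**Definition 3.** For $\theta\ge0$ and $i\in\{0,1\}$, let
$$d_\theta(x)=x+\theta(1-x),\qquad J_i(\theta)=\frac1t\,\mathbb E\int_{e^{-H}}^1\frac{x^i}{d_\theta(x)}\,dx.$$
Define $G$ parametrically by
$$r=\theta J_0^2/J_1,\qquad G(r)=\gamma J_0/J_1.$$

**Lemma 2.** This defines a continuous decreasing function on $[0,\infty]$, with $G(0)=D$ and $G(\infty)=\gamma$.

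*Proof.* See Appendix B. ∎

**Theorem 2.** For a homogeneous system with motion (2), as $q\to0$ and uniformly in $M\ge2$,
$$R^*=(1+o(1))\,\frac{G(qM)}{M^{\kappa(q)}},\qquad R^{\rm DAS}=(1-o(1))\,R^*.$$

For $0<\sigma\le1$, let $\mathcal D(\sigma)=-\frac1\sigma\log\Gamma(\sigma)$, and let $\mathcal D(0)=D$. This is the Rényi divergence of order $1-\sigma$ of $p_0$ from $p_1$. It decreases strictly and continuously from $D$ to $0$.

**Theorem 3.** Consider a homogeneous system with motion (2).

(a) As $q\to0$, uniformly in $M\ge2$,
$$MR^{\rm ol}=\mathcal D(\sigma)+o(1),\qquad\sigma=\min\Big\{1,\frac{\log M}{\log(1/q)}\Big\}.$$

(b) If $M\to\infty$ and $\liminf qM>0$, then $R^{\rm ol}\le(1+o(1))\bar D/(M\log M)$. Asymptotic equality holds if also $q\log M\to0$.

Theorems 2 and 3 give the following leading terms as $M\to\infty$.

| Relocation probability | $MR^*$ and $MR^{\rm DAS}$ | $MR^{\rm ol}$ |
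|---|---|---|
| $q=M^{-a}$, $a>1$ | $D$ | $\mathcal D(1/a)$ |
| $q=r/M$ | $G(r)$ | $\bar D/\log M$ |
| $q=M^{-a}$, $0<a<1$ | $\gamma$ | $\bar D/\log M$ |
| $q=c/\log M$ | $\gamma e^{-c/\bar D}$ | $O(1/\log M)$ |

**Remark 2.** Under (2), $\Lambda(\mathbf D)=D/M$ and $\Lambda(\boldsymbol\gamma)=\gamma/M$. The first and third rows therefore attain the two ends of the bracket in Theorem 1.

**Remark 3.** For binary observations that are wrong with probability $\varepsilon<1/2$, we have $D=\bar D=(1-2\varepsilon)\log\frac{1-\varepsilon}\varepsilon$ and $\gamma=(1-2\varepsilon)^2/(1-\varepsilon)$.

## IV. Outline of Proof of Theorem 2

By passing to subsequences and using Lemma 2, we may assume that $qM\to r\in[0,\infty]$. If $r<\infty$, then $q\log M\to0$, so $M^{\kappa(q)}\sim M$. Since $R^{\rm DAS}\le R^*$, it suffices to bound $R^*$ above and $R^{\rm DAS}$ below.

The analysis in [1] rests on the fact that every probe lowers $\langle\log w\rangle$ by $D/M$ on average. This suffices when $r=0$. When $r>0$, relocation changes $\langle\log w\rangle$ by a comparable amount. We therefore replace the logarithm by a cone of functions that is closed under both relocation and optimal probing.

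**Definition 4.** For $u:(0,\infty)\to\mathbb R$, let
$$\Delta u(x)=\frac{u(x)-\mathbb Eu(xe^{-H})}{t}.$$
Let $\mathcal K$ be the set of concave nondecreasing $u$ for which $\Delta u$ is nondecreasing.

This cone contains $\log x$, with $\Delta\log=D$. It also contains the identity $\iota$, with $\Delta\iota(x)=\gamma x$.

**Lemma 3 (Truncation).** Let $u\in\mathcal K$, $b>0$, $c\ge0$ and $\ell=\Delta u(b)$.

(a) For $z>0$, the function $x\mapsto u(zx+c)$ is in $\mathcal K$. Also,
$$\gamma xu'(x)\le\Delta u(x)\le e^B\Delta u(xe^{-B}).$$

(b) There is $u_b\in\mathcal K$ with $u_b\le u$, $u_b=u$ on $(0,b]$, and $\Delta u_b=\min\{\Delta u,\ell\}$.

(c) For every $x>0$,
$$u_b(x+c)-\mathbb Eu_b(xL+c)\le\ell.$$
If $x+c\ge b$, the left side is at least $\ell\,(1-e^Bc/(\gamma b))$.

*Proof.* See Appendix D. ∎

Part (c) says that no probe lowers $\sum_ju_b(w(j))$ by more than $\ell$ on average, and that probing any weight above $b$ achieves this. For $0<r<\infty$, we compare the empirical distribution of the weights with an explicit equilibrium distribution, testing against all of $\mathcal K$ at once. No strategy shrinks the weights faster than the equilibrium does, and DAS keeps pace with it.

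For $r=\infty$, almost all weights are nearly equal. Confidence is gained through rare excursions in which one weight grows by a factor of order $M$. The potential $x^\kappa-\iota_1(x)$ measures their frequency, where $\iota_1$ is the truncation of the identity at $b=1$. The complete proof is in Appendix E.

## V. Conclusions

For bounded log-likelihood ratios and slow uniform relocation among identical components, we found the verification exponent to leading order and showed that DAS attains it. The advantage of DAS, which is of second order for a stationary anomaly, becomes a first-order one when the relocation probability is polynomially small in $M$. For general chains that move with polynomially small probability, the exponent is determined within a constant factor as $M\to\infty$. Sharp constants for those chains, fixed $q$, and unbounded log-likelihood ratios are not covered here.

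## Appendix A: Proof of Lemma 1

The matrix $P^M$ is positive and $|\log L_n|\le B$. Hence, for fixed data, changing the prior changes $\mathcal C_N$ by at most a constant $c_0$ that does not depend on $N$.

Let $K_T=\sup_g\mathbb E^g\mathcal C_T$, and divide time into blocks of length $T$. The increment of confidence in a block is bounded by $BT$ in absolute value. Under any strategy, its conditional mean is at most $K_T+c_0$. If a nearly optimal $T$-step strategy is restarted in each block, the conditional mean is at least $K_T-c_0-1$. By Azuma's inequality, the corresponding bounds on $\mathcal C_N/N$ hold up to any fixed error, except with exponentially small probability.

The test that accepts when $\mathcal C_N\ge\chi$ has $\phi_N\le e^{-\chi}$. Conversely, a change of measure shows that every test satisfies
$$\phi_N\ge e^{-\chi}\big(\psi_N-\mathbb P[\mathcal C_N>\chi]\big).$$
By Assumption 2, all limit points of $-\frac1N\log\phi_N^*$ lie between $(K_T-c_0-1)/T$ and $(K_T+c_0)/T$. Letting $T\to\infty$ proves (a). For open-loop strategies, first condition on $U_{1:N}$. The same concentration argument proves (b). ∎

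## Appendix B: Proof of Lemma 2

Let $\xi$ have density
$$\frac{\mathbb P[e^{-H}<x]}{tJ_0\,d_\theta(x)},\qquad0<x<1,\tag{3}$$
and put $\xi'=\xi/d_\theta(\xi)$, which lies in $(0,1)$ for $\theta>0$. Differentiation gives
$$\frac{d\log r}{d\log\theta}=2\,\mathbb E\xi'-\frac{\mathbb E[\xi\xi']}{\mathbb E\xi}.$$
If $\theta\ge1$, the density of $\xi$ is nondecreasing, so $\mathbb E\xi\ge1/2$. If $\theta\le1$, the density of $\xi'$ is nondecreasing, because $(x/d_\theta)'=\theta/d_\theta^2$. Then $\mathbb E\xi'\ge1/2$. In both cases the displayed derivative is positive.

The densities (3) increase with $\theta$ in likelihood-ratio order, so $G=\gamma/\mathbb E\xi$ decreases. At $\theta=0$ we have $J_0=D$ and $J_1=\gamma$. Finally,
$$J_1+\theta(J_0-J_1)=\gamma,\tag{4}$$
and $\theta J_0\to\infty$ as $\theta\to\infty$. Thus $J_1/J_0\to1$, $r\to\infty$ and $G\to\gamma$. ∎

## Appendix C: Proof of Theorem 1

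### A. Converse

We use the variational formula for the Perron root [19, §3.1]:
$$\lambda(k)=\min_\pi\Big\{\sum_j\beta_jk_j+\mathcal I(\pi)\Big\},\qquad\mathcal I(\pi)=\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{\beta_iP(i,j)}.$$
Here $\pi$ ranges over distributions on $\mathcal U^2$ whose two marginals are equal, and $\beta$ is the common marginal. Since $\mathcal I$ is convex, the minimax theorem gives
$$\Lambda(\mathbf D)=\min_\pi\big\{\max_j\beta_jD_j+\mathcal I(\pi)\big\}.$$

The quantity $|w_{N+1}|$ is the average of $\prod_nL_n^{\mathbb 1\{U_n=x_n\}}$ over paths $x$. Change the path law to the stationary chain with pair distribution $\pi$, and apply Jensen's inequality:
$$\mathcal C_N\le-\sum_{n\le N}\beta_{U_n}\log L_n+N\mathcal I(\pi)+\log M.$$
Taking expectations and using Lemma 1 gives $R^*\le\Lambda(\mathbf D)$.

The variational formula also shows that $\lambda$ is concave and nondecreasing, with $\lambda(0)=0$. Together with (1), this gives the last inequality of the theorem.

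### B. Achievability

We may assume $a\le1$. Put $q=M^{-a}$ and $\Lambda=\Lambda(\boldsymbol\gamma)$, and fix $\delta\in(0,1/4)$. Since $\min_jk_j\le\lambda(k)\le\min_j(k_j-\log P(j,j))$ and $\gamma_j\le1$, we have $\min_j\gamma_j/M\le\Lambda\le3q$ for large $M$.

*Spreading the effort.* Let $k_j=\alpha_j\gamma_j$ be optimal, and let $v>0$ satisfy $(Pv)_j=e^{k_j-\Lambda}v_j$. Jensen's inequality, and Hölder's inequality applied to the off-diagonal terms, give
$$\frac{(Pv^{1-\delta})_j}{v_j^{1-\delta}}\le\min\big\{e^{(1-\delta)(k_j-\Lambda)},\ 1+eq^\delta\big\}.$$
So $k'_j=\min\{k_j,\Lambda+eq^\delta\}$ satisfies $e^{-k'_j}(Pv^{1-\delta})_j\le e^{-(1-\delta)\Lambda}v_j^{1-\delta}$. Hence $\lambda(k')\ge(1-\delta)\Lambda$. Distribute the unused effort uniformly and rename the resulting allocation. We now have
$$k_j=\alpha_j\gamma_j,\qquad\lambda(k)\ge(1-\delta)\Lambda,\qquad\max_j\alpha_j=O(q^\delta).$$

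*Strategy.* Put $\bar t=(\sum_j\alpha_j/t_j)^{-1}$. The agent makes successive *visits*, each time choosing component $j$ with probability $\bar t\alpha_j/t_j$. A visit ends as soon as its own sum $S_n$ is positive. If this has not happened after $n_0$ probes, the visit ends with an *alarm*. By Hoeffding's inequality, we can take $n_0=O(\log M)$ so that in a safe system each visit has alarm probability at most $M^{-3}$.

Let $A_N$ count the alarms up to time $N$, and accept if $A_N\le2NM^{-3}$. Then $\psi_N\to1$ exponentially fast. Writing $\mathbb E_1$ for expectation in an unsafe system,
$$\phi_N\le M^{2N/M^3}\,\mathbb E_1M^{-A_N}.\tag{5}$$

*Analysis.* Condition on the anomaly's path. Call time $n$ *calm* if the path is constant at all times less than $n_0$ away from $n$. Consider a visit that occupies the set of times $V$ and has alarm indicator $A$. We claim that, for large $M$,
$$\mathbb E_1\Big[M^{-A}\exp\Big((1-\delta)\sum_{n\in V\text{ calm}}k_{X_n}\Big)\ \Big|\ \text{path, past}\Big]\le1.\tag{6}$$

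If the path is not constant during the $n_0$ steps beginning with the visit, then $V$ has no calm time and (6) holds. Otherwise let $j$ be the anomaly's location. The alarm probability is at least $(\bar t\alpha_j/t_j)\gamma_jt_j=\bar tk_j$, and the mean duration is at most $\bar t(1+\alpha_jn_0)$. Since $\alpha_jn_0=o(1)$, the left side of (6) is at most
$$1+(1-\delta)(1+o(1))\bar tk_j-(1-1/M)\bar tk_j\le1.$$

Each sojourn of the path contains at most $2n_0$ times that are not calm. Put
$$\Sigma_1=\sum_{n\le N}k_{X_n},\qquad\Sigma_2=2n_0\sum_{n\le N}k_{X_n}\mathbb 1\{X_{n+1}\ne X_n\}.$$
Iterate (6) over the visits, and then apply Hölder's inequality. The last visit and the last sojourn contribute a factor $C_M$ that does not depend on $N$, so
$$\mathbb E_1M^{-A_N}\le C_M\,\mathbb E_1e^{-(1-\delta)\Sigma_1+\Sigma_2}\le C_M\big(\mathbb E_1e^{-\Sigma_1}\big)^{1-2\delta}\big(\mathbb E_1e^{\Sigma_2/\delta-\Sigma_1}\big)^\delta.$$
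The last expectation is at most one, because $e^{-k_j}\big(1+q(e^{2n_0k_j/\delta}-1)\big)\le1$ for every $j$ when $M$ is large. Also $\mathbb E_1e^{-\Sigma_1}=e^{-N\lambda(k)+o(N)}$. By (5),
$$R^*\ge(1-2\delta)(1-\delta)\Lambda-2M^{-3}\log M.$$
The last term is $o(\Lambda)$, and $\delta$ is arbitrary. ∎

## Appendix D: Proof of Lemma 3

(a) Closure under dilation is immediate. For a shift,
$$\Delta[u(\cdot+c)](x)=\Delta u(x+c)-\tfrac1t\,\mathbb E\big[u(xe^{-H}+c)-u(xe^{-H}+ce^{-H})\big].$$
The bracket is nonincreasing in $x$ by concavity, so the left side is nondecreasing. Concavity also gives $\gamma xu'(x)\le\Delta u(x)\le\gamma xu'(xe^{-B})$, which implies both inequalities.

(b) Let $x_i=xe^{-H_1-\dots-H_i}$, where the $H_i$ are independent copies of $H$. Define
$$u_b(x)=\inf_\nu\mathbb E[u(x_\nu)+t\ell\nu],$$
where $\nu\ge0$ ranges over integrable stopping times of $(H_i)$. This function is concave, nondecreasing and at most $u$. The expectation equals
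$$u(x)+t\,\mathbb E\sum_{i<\nu}\big(\ell-\Delta u(x_i)\big).$$
The summands are nonpositive while $x_i>b$ and nonnegative afterwards. It is therefore optimal to stop on first entering $(0,b]$. Thus $u_b=u$ on $(0,b]$, and
$$u_b(x)=t\ell+\mathbb Eu_b(xe^{-H})\qquad(x>b).\tag{7}$$

(c) The Wiener–Hopf factorization [20, Ch. XII] states that
$$\delta_0-\operatorname{law}(S_1)=(\delta_0-\operatorname{law}(H))*(\delta_0-\chi),$$
where $\chi$ is the defective law of the first weak descending ladder height. It is supported on $[-B,0]$ and has mass $1-1/t$. Since $L$ has the law of $e^{-S_1}$,
$$u_b(x)-\mathbb Eu_b(xL)=t\Big[\Delta u_b(x)-\int\Delta u_b(xe^{-y})\,\chi(dy)\Big].$$
By monotonicity of $\Delta u_b$, this is at most $\ell$, with equality for $x\ge b$. This proves (c) when $c=0$.

For $c>0$, the number $xL+c$ is a convex combination of $(x+c)L$ and $x+c$, with weights that do not depend on $L$. Concavity gives the upper bound. The lower bound follows from $yu_b'(y)\le\ell/\gamma$ and
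$$\log\frac{xL+c}{(x+c)L}\le\frac{e^Bc}{x+c}.\qquad∎$$

## Appendix E: Complete Proof of Theorem 2

Constants $C$ and implied constants may depend on $p_0$, $p_1$ and, in Part B, on $r$. Under (2),
$$\min_jw_n(j)\ge q\langle w_n\rangle.\tag{8}$$
Terms that are bounded for fixed $(M,q)$ do not affect the exponents, by Lemma 1.

### A. The Case $qM\to0$

Under DAS, the $M-1$ smallest weights are always within a factor $e^B$ of each other. Indeed, a probe leaves the largest weight at no less than $e^{-B}$ times the second largest, and relocation only brings ratios closer to one.

Let $Z_n\le M/q$ be the ratio of the largest weight to the second largest. The same reasoning gives $Z_{n+1}\le\max\{Z_nL_n,e^B\}$. For $0<s<1$ we have $\Gamma(s)<1$, so
$$\mathbb E[Z_{n+i}^s\mid I_n]\le\Gamma(s)^i(M/q)^s+\frac{e^B}{1-\Gamma(s)}.\tag{9}$$

Each probe lowers $\langle\log w\rangle$ by $D/M$ on average. Relocation raises it by at most
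$$\log\big(1+Cq(1+Z_n/M)\big)\le Cq+C\sqrt{qZ_n/M}.$$
By (8), $\langle\log w\rangle-\log|w|$ is bounded. Thus (9), Lemma 1 and Theorem 1 give
$$D-CqM-C\sqrt{qM}\le MR^{\rm DAS}\le MR^*\le D.$$

### B. The Case $qM\to r\in(0,\infty)$

Let $\theta$ correspond to $r$, and write $G=G(r)$. Let $\xi$ have the density (3), which is bounded and supported on $[e^{-B},1]$. Put $\mu=\mathbb E\xi=J_1/J_0$. By (4), $r\mu+(G-r)x=J_0d_\theta(x)$. Integrating against (3) gives the equilibrium identity
$$\mathbb E\big[(r\mu+(G-r)\xi)\,u'(\xi)\big]=\Delta u(1),\qquad u\in\mathcal K.\tag{10}$$

Let $\mathcal K_1=\{u\in\mathcal K:\Delta u(1)=1\}$. By Lemma 3(a), every nonconstant member of $\mathcal K$ is a positive multiple of a member of $\mathcal K_1$. Moreover, on compact subsets of $(0,\infty)$, the functions $u'$, $\Delta u$ and $1/\Delta u$ are bounded uniformly over $\mathcal K_1$.

Fix a small $\eta>0$, and take $M$ large in terms of $\eta$. Put $T=\lfloor\eta M\rfloor$ and $z_\eta=e^{(r-G)\eta}$.

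**Lemma 4.** Uniformly over $u\in\mathcal K_1$:

(a) if $c=r\mu\eta+O(\eta^2)$, then $\mathbb Eu(\xi+c)-\eta=\mathbb Eu(z_\eta\xi)+O(\eta^2)$;

(b) the derivative of $z\mapsto\mathbb Eu(z\xi)$ is bounded away from zero on $[1/2,2]$.

*Proof.* For a displacement of size at most $C\eta$, the mean error in linearizing $u$ at $\xi$ is at most
$$C\eta\,\mathbb E[u'(\xi-C\eta)-u'(\xi+C\eta)]=O(\eta^2),$$
because $\xi$ has a bounded density. The linear terms in (a) agree by (10). For (b), apply (10) to $u(z\,\cdot)$ to obtain $\Delta u(z)\le C\,\mathbb E[\xi u'(z\xi)]$. ∎

**Lemma 5.** Fix $K$. Let $y_n>0$ and $c_n\ge0$, for $0\le n<T$, be known before $L_n$ is observed. Put
$$\mathcal N(u)=\frac1M\sum_{n<T}\Big(u(y_nL_n+c_n)-\mathbb E[u(y_nL_n+c_n)\mid\text{past}]\Big).$$
With probability $1-o(1/M)$ the following holds. If all the numbers $y_ne^{\pm B}+c_n$ lie in $[M^{-2},M^4]$, then $|\mathcal N(u)|\le\eta^2$ for every $u$ that is $K$-Lipschitz as a function of $\log x$.

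*Proof.* Modulo constants, these functions have an $\eta^2/4$-net in the supremum norm on $[M^{-2},M^4]$ whose size is polynomial in $M$. For each member of the net, the summands are martingale differences bounded by $2KB$. Azuma's inequality gives a failure probability exponentially small in $M$, and a union bound finishes the proof. ∎

Define two scales of a weight vector:
$$m_-(w)=\max\{m:\langle u(w/m)\rangle\ge\mathbb Eu(\xi)\text{ for all }u\in\mathcal K\},$$
$$m_+(w)=\min\{m:\langle u(w/m)\rangle\le\mathbb Eu(\xi)\text{ for all }u\in\mathcal K\}.$$
Both are homogeneous of degree one. Monotonicity and the choice $u=\iota$ give
$$\min_jw(j)\le m_-(w)\le\langle w\rangle/\mu\le m_+(w)\le e^B\max_jw(j).\tag{11}$$

We analyze one block, with times relabeled $0,\dots,T$, and divide $w_n$ by $(1-q)^n$. In these units, relocation adds $h_n=\frac q{1-q}\langle w_n^+\rangle$ to every entry. Write $y_n=w_n(U_n)$.

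*Converse.* Take any strategy, and normalize so that $m_-(w_0)=1$. The function $\iota_1$ satisfies $\iota_1(x)\le x$, $x\iota_1'(x)\le1$ and $\mathbb E\iota_1(\xi)=\mu$. Hence, throughout the block,
$$\langle w_n^+\rangle\ge\langle\iota_1(w_n^+)\rangle\ge\mu-B\eta.\tag{12}$$
So $h_n\ge h\doteq q(\mu-B\eta)$. Put $c_n=(T-n)h$, and note that $c_0=r\mu\eta+O(\eta^2)$.

Let $u\in\mathcal K_1$. Since $w_{n+1}+c_{n+1}\ge w_n^++c_n$, Lemma 3(c) yields
$$\langle u(w_T)\rangle\ge\langle u_1(w_T)\rangle\ge\langle u_1(w_0+c_0)\rangle-\eta+\mathcal N(u_1).$$
The function $u_1(\cdot+c_0)$ is in $\mathcal K$, and $m_-(w_0)=1$. Therefore
$$\langle u_1(w_0+c_0)\rangle\ge\mathbb Eu_1(\xi+c_0)\ge\mathbb Eu(\xi+c_0)-O(\eta^2).$$
The last step holds because $u$ and $u_1$ differ at $\xi+c_0$ only with probability $O(\eta)$, and then by $O(\eta)$.

By (8) and (11), $\langle w_0\rangle\le1/q$. The process $(1-q)^n\langle w_n\rangle$ is a nonnegative martingale, so with probability at least $1-1/M$ all weights in the block are $O(M^3)$. Also $c_n\ge h\ge M^{-2}$ for $n<T$. Lemmas 4 and 5 now show that, with probability $1-O(1/M)$,
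$$\langle u(w_T)\rangle\ge\mathbb Eu(z_\eta\xi)-O(\eta^2)\ge\mathbb Eu\big(z_\eta(1-C\eta^2)\xi\big)\quad\text{for all }u\in\mathcal K_1.$$
Since $\mathcal K$ is closed under dilation, this gives $m_-(w_T)\ge z_\eta(1-C\eta^2)$.

On the exceptional event, (8), (11) and (12) give $m_-(w_T)\ge q\mu/2$. That event therefore costs only $O(M^{-1}\log M)$ in $\mathbb E\log m_-(w_T)$.

Restore the factor $(1-q)^T=e^{-r\eta+o(1)}$. In each block, $\log m_-$ falls by at most $G\eta+O(\eta^2)$ in conditional mean. Since $\log m_-(w)-\log|w|$ is bounded, $\limsup MR^*\le G+O(\eta)$.

*Achievability.* Use DAS. Let $\hat w$ be $w$ with its largest entry lowered to the second largest, and normalize so that $m_+(\hat w_0)=1$. By (11) and Part A, $\langle\hat w_0\rangle\le\mu$ and all entries of $\hat w_0$ lie in $[e^{-2B},e^B]$.

Start from any history and discard one block. In each later block, (9) with $s=3/4$ and Markov's inequality give
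$$\mathbb P\Big[\sum_{n<T}Z_n>M^{3/2}\Big]\le M^{-9/8}\sum_{n<T}\mathbb EZ_n^{3/4}=O(M^{-1/8}).$$
We work outside this event and the exceptional event of Lemma 5.

Let $M\bar w_n$ be the sum of the $M-1$ smallest weights. A probe cannot increase this sum. Hence
$$\bar w_0\le\mu,\qquad\bar w_{n+1}\le\bar w_n+h_n,\qquad h_n\le\frac q{1-q}\,\bar w_n(1+CZ_n/M).$$
It follows that $\bar w_n\le\mu(1+O(\eta))$ and $\sum_{n<T}h_n\le c\doteq r\mu\eta+C\eta^2$.

Put $c_n=(c-\sum_{i<n}h_i)_+$ and $v_n=w_n+c_n$. Only the largest entry of $v_n$ changes at time $n$, from $y_n+c_n$ to $y_nL_n+c_n$. So the second largest entry of $v_n$ is nonincreasing. Let $b$ be its final value. Then $y_n+c_n\ge b$ for all $n<T$. Also $e^{-2B}\le b\le e^B+c$, where the lower bound holds because at least two components are not probed in the block.

Let $u\in\mathcal K_1$ and $\ell=\Delta u(b)=O(1)$. We have $\hat w_T\le\hat v_T\le b$, and $u=u_b$ on $(0,b]$. Lemma 5 is uniform over functions, so it applies to $u_b$ although $b$ is random. Together with Lemma 3(c), it gives
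$$\langle u(\hat w_T)\rangle\le\langle u_b(v_T)\rangle\le\langle u_b(w_0+c)\rangle-\eta\ell+O(\eta^2).$$
Replacing $w_0$ by $\hat w_0$ changes the right side by $O(M^{-1}\log Z_0)=o(1)$. Now use $m_+(\hat w_0)=1$, then $\Delta u_b(1)\le\ell$, and then Lemma 4(a) for $u_b/\Delta u_b(1)$:
$$\langle u(\hat w_T)\rangle\le\mathbb Eu_b(\xi+c)-\eta\ell+O(\eta^2)\le\mathbb Eu_b(z_\eta\xi)+O(\eta^2).$$
Since $u_b\le u$, Lemma 4(b) gives $m_+(\hat w_T)\le z_\eta(1+C\eta^2)$.

On every event, (8) and (11) give
$$\log m_+(\hat w_T)\le\log(\langle w_T\rangle/\langle w_0\rangle)+O(\log M).$$
The ratio on the right has bounded mean, so the positive part of its logarithm has bounded second moment. By the Cauchy–Schwarz inequality, the excluded events contribute at most $o(1)$ to $\mathbb E\log m_+(\hat w_T)$.

Restoring $(1-q)^T$ and using Lemma 1(b) gives $\liminf MR^{\rm DAS}\ge G-O(\eta)$. Let $\eta\to0$.

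### C. The Case $qM\to\infty$

We measure weights relative to that of a fictitious component that is never probed. Define
$$m_1=1/M,\qquad m_{n+1}=(1-q)m_n+q\langle w_n^+\rangle,$$
and put $x_n=w_n/m_n$, $x_n^+=w_n^+/m_n$ and $\zeta_n=\langle x_n^+\rangle-1$. Then
$$\frac{m_{n+1}}{m_n}=1+q\zeta_n,\qquad x_{n+1}-1=a_n(x_n^+-1),\qquad a_n=\frac{1-q}{1+q\zeta_n}.\tag{13}$$

Put $\bar q=(q-3/M)/(1-3/M)$, which lies in $[q/2,q]$ once $qM\ge6$. We claim that
$$\sum_j(1-x_n(j))_+\le2/q,\qquad a_n\le1-\bar q.\tag{14}$$
A probe increases the sum by at most one. So the first inequality at time $n$ gives $q\zeta_n\ge-3/M$, and hence the second. At time $n+1$ the sum is then at most $(1-q/2)(2/q+1)\le2/q$. This proves (14) by induction.

*The potential.* For small $p>0$ and $\kappa=\kappa(p)$, define
$$F(x)=\big(x^\kappa-\iota_1(x)\big)\mathbb 1\{x>1\},\qquad x^\star=1+(1-p)(xL-1).$$
Since $\iota_1$ is 1-Lipschitz, (7) gives $\iota_1'\le\mathbb Ee^{-H}=1-\gamma t$ on $(1,\infty)$. Hence
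$$\gamma t\,x^{\kappa-1}\le F'(x)\le\kappa x^{\kappa-1}\qquad(x>1).\tag{15}$$
For $x\ge1$ we also have
$$\gamma-Cp\le\mathbb EF(x^\star)-F(x)\le\gamma+Cp\,x^{\kappa-1}.\tag{16}$$
This follows by combining three facts:

- By the definition of $\kappa$, $0\le\mathbb E(x^\star)^\kappa-x^\kappa\le Cp\,x^{\kappa-1}$.
- By Lemma 3(c), $\iota_1(x)-\mathbb E\iota_1(xL)=\gamma$. Replacing $xL$ by $x^\star$ changes this by $O(p)$, since $y\iota_1'(y)\le1$.
- On $[e^{-B},1]$, $y^\kappa-\iota_1(y)=O(p)$.

*Converse.* Take $p=\bar q$. Since $|p-q|=O(1/M)$, we have $M^{\kappa(p)}\sim M^{\kappa(q)}$. Fix a small $\delta>0$ and put $K=\delta M$.

Given any strategy, keep its probes but modify the weight recursion: whenever a probe takes an entry of $x_n^+$ above $K$, reset that entry to $1$ before relocation. This only lowers the weights, so it only raises the confidence. Equations (13) and (14) remain valid for the modified process, and now $x_n\le K$.

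Write $x=x_n(U_n)$. By (14), $|x_n|\ge(1-o(1))M$. The relative change in total weight is at most $Cx/M\le1/2$ in absolute value. Using $-\log(1+y)\le-y+y^2$, the conditional mean increase in confidence is at most
$$\frac{1+o(1)}{MK^{\kappa-1}}\,\mathcal R(x),\qquad\mathcal R(x)\doteq K^{\kappa-1}\mathbb E[xL;\,xL>K]+C_1\delta K^{\kappa-2}x^2,\tag{17}$$
for a constant $C_1$.

For a large constant $C_2$, define
$$\tilde F(x)=F(x)+C_2p(\sqrt x-1)_+-C_2\delta K^{\kappa-2}(x^2-1)_+.$$
By (15), $\tilde F$ is nondecreasing on $(0,e^BK]$ when $\delta$ is small. For $x\ge1$, the map $x\mapsto x^\star$ changes $(\sqrt x-1)_+$ by at most $2-(1-\Gamma(1/2))\sqrt x$ on average. It changes $(x^2-1)_+$ by at least $((1-p)^2\Gamma(2)-1)x^2$ on average. Thus (16) gives, for $C_2$ large and $p$ small,
$$\mathbb E\tilde F(x^\star)-\tilde F(x)\le\gamma+O(p)-C_1\delta K^{\kappa-2}x^2.\tag{18}$$
This extends to $x<1$ by comparison with $x=1$.

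Let $\Phi_n=\sum_j\tilde F(x_n(j))$. Entries that are not probed move toward $1$, so their terms do not increase. If there is no reset, the probed entry contributes at most $\tilde F(x^\star)$ to $\Phi_{n+1}$, by (14). If there is a reset, it contributes zero, whereas $\iota_1(y)\le1+\log y$ for $y\ge1$ gives
$$\tilde F(x^\star)\ge(1-O(\delta)-o(1))\,K^{\kappa-1}xL.$$
Combining these observations with (18),
$$(1-O(\delta)-o(1))\,\mathcal R(x)\le\gamma+O(p)-\mathbb E[\Phi_{n+1}-\Phi_n\mid I_n,U_n].$$
Sum over time and use (17). Since $\delta^{1-\kappa}\to1$,
$$R^*\le(1+O(\delta)+o(1))\,\gamma M^{-\kappa(q)}.$$
Now let $\delta\to0$.

*Achievability.* Use DAS with the original weights, and take $p=q$. By induction, only the probed entry $x=x_n(U_n)$ can exceed $1$. By (14) and $m_n\ge q\langle w_n\rangle$,
$$1-o(1)\le\langle x_n\rangle\le x\le M/q.$$
Hence (16) gives $\mathbb EF(x^\star)-F(x)\ge\gamma-o(1)$. For $x<1$, this uses the Lipschitz bound in (15).

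The actual next value of the probed entry is $x'=1+(x^\star-1)/(1+q\zeta_n)$. Put $Q_n=q\zeta_n^2/(1+q\zeta_n)$. We claim that
$$F(x^\star)-F(x')\le(1+o(1))M^\kappa Q_n+o(1).\tag{19}$$
The left side is nonpositive unless $x^\star>1$ and $\zeta_n>0$. In that case, (14) and (15) give
$$x^\star-1\le M\zeta_n+2/q,\qquad F(x^\star)-F(x')\le\kappa(x^\star)^{\kappa-1}(x^\star-1)\frac{q\zeta_n}{1+q\zeta_n}.$$
Let $\omega=(qM)^{1/4}\to\infty$, and note that $q^{1-\kappa}\to1$.

- If $M\zeta_n\ge\omega/q$, then $x^\star-1\le(1+o(1))M\zeta_n$. Also $(x^\star)^{\kappa-1}\le(e^BM/q)^{\kappa-1}\sim M^{\kappa-1}$. This gives (19).
- Otherwise $x^\star\le2\omega/q$ and $q\zeta_n\le\omega/M$. The left side of (19) is then $O(\omega^3/(qM))=o(1)$.

Since $\sum_jF(x_n(j))$ is bounded, summing over any $T$ consecutive steps from any history gives
$$\sum_n\mathbb EQ_n\ge(\gamma-o(1))M^{-\kappa}T-C_{M,q}.\tag{20}$$

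It remains to relate $Q_n$ to the confidence. By (13),
$$-\log\frac{m_{n+1}}{m_n}\ge-q\zeta_n=(1-q)Q_n-(1-a_n)\zeta_n.$$
We have $\mathbb E[\zeta_n\mid I_n]=\langle x_n\rangle-1$ and $a_n\zeta_n=\langle x_{n+1}\rangle-1$. So the last term telescopes in expectation. Finally, $\log m_n-\log|w_n|$ is bounded. Inequality (20) and Lemma 1(b) give $R^{\rm DAS}\ge(\gamma-o(1))M^{-\kappa(q)}$. ∎

## Appendix F: Proof of Theorem 3

For a deterministic list of $T$ probes, let $V_j$ be the product of the likelihood ratios observed at component $j$. Let $\Psi(T)$ be the maximum of $-\mathbb E\log\langle V\rangle$ over such lists. By Jensen's inequality, adding probes cannot decrease $-\mathbb E\log\langle V\rangle$.

The relocation times form a Bernoulli($q$) process, whose law we denote by $\pi_q$. Given these times, $|w_{N+1}|$ is a product of factors $\langle V\rangle$, one for each interval between relocations. Jensen's inequality therefore gives, for every open-loop strategy and every law $\pi$ of relocation times,
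$$\mathbb E\,\mathcal C_N\le D(\pi\|\pi_q)+\mathbb E_\pi\sum_{\text{intervals}}\Psi(\text{length}).\tag{21}$$
Fix a small $\delta>0$, which tends to zero at the end of each argument.

### A. Part (b)

*Converse.* Put $K=M^{1-\delta}$, $n_0=(1-2\delta)\log M/\bar D$ and $W=\langle\min\{V,K\}\rangle$. If component $j$ receives at most $n_0$ probes, a change of measure to $p_1$ and Hoeffding's inequality give $\mathbb E(V_j-K)_+\le M^{-c}$ for some $c=c(\delta)>0$. At most $T$ components are probed, and at most $T/n_0$ receive more than $n_0$ probes. Hence
$$0\le1-\mathbb EW\le b_T\doteq\frac TM\Big(\frac1{n_0}+M^{-c}\Big),\qquad\operatorname{Var}W\le\frac{TK}{M^2}.$$
The inequality of arithmetic and geometric means gives $W\ge e^{-BT/M}$. Consequently $-\log W\le1-W+C(1+T/M)(1-W)^2$, and
$$\Psi(T)\le b_T+C(1+T/M)\big(b_T^2+TK/M^2\big).$$
Take $\pi=\pi_q$ in (21), and let $T$ be geometric with mean $1/q$. Since $\mathbb ET^i\le i!/q^i$ and $1/(qM)$ is bounded,
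$$R^{\rm ol}\le q\,\mathbb E\Psi(T)\le\frac{1+o(1)}{Mn_0}.$$

*Achievability.* Make visits of fixed length $n_1=\lceil(1+2\delta)\log M/\bar D\rceil$ to independent uniform components. Raise an alarm when the product of likelihood ratios in a visit exceeds $M^{1+\delta}$.

In a safe system the alarm probability is at most $M^{-1-\delta}$. In an unsafe system, given the past, it is at least $(1-o(1))(1-q)^{n_1}/M$, by the law of large numbers. This is $(1-o(1))/M$ when $q\log M\to0$.

Accept if the fraction of visits with an alarm is at most $2M^{-1-\delta}$. Then $\psi_N\to1$ exponentially fast. Markov's inequality for $M^{-A_N}$, as in (5), gives $R^{\rm ol}\ge(1-o(1))/(Mn_1)$.

### B. Part (a)

Pass to a subsequence along which $\sigma\to\sigma_0$ and $qM\to r\in[0,\infty]$. If $r>0$, then $\sigma_0=1$ and part (b) gives the claim. So assume $qM\to0$.

*Achievability.* There is nothing to prove if $\sigma_0=1$. Otherwise fix $s\in(\sigma_0,1)$, so that $Mq^s\to0$, and probe the components cyclically.

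Consider one sweep that starts from $w$, and let $W$ be the largest total weight during the sweep. Each component is probed once, so $W\le e^B(|w|+qMW)$. Hence $W\le2e^B|w|$ eventually. The final weights satisfy $w'(j)\le w(j)V_j+Cq|w|$, and therefore
$$\mathbb E\sum_jw'(j)^s\le\big(\Gamma(s)+CMq^s\big)\sum_jw(j)^s.$$
Iterate this, and use $|w|^s\le\sum_jw(j)^s$, Jensen's inequality and Lemma 1. We obtain $\liminf MR^{\rm ol}\ge\mathcal D(s)$. Let $s\downarrow\sigma_0$.

*Converse.* If $\sigma_0=0$, use $R^{\rm ol}\le D/M$. Otherwise $M\to\infty$. Let $\tilde p\propto p_0^{1-\sigma_0}p_1^{\sigma_0}$ and $K_i=D(\tilde p\|p_i)$. Then
$$\mathbb E_{\tilde p}\log L=K_0-K_1,\qquad(1/\sigma_0-1)K_0+K_1=\mathcal D(\sigma_0).$$
Put $n=\lceil(1-\delta)\log M/K_0\rceil$ and $n'=\lceil(1+\delta)(n+1)\rceil$.

In any list of $(n+1)M$ probes, at least $\delta M/2$ components receive at most $n'$ probes. Add probes until each of these has exactly $n'$. By a change of measure to $\tilde p$ and the law of large numbers, each of them independently satisfies $\log V_j\ge n'(K_0-K_1-o(1))$ with probability at least
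$$e^{-n'(K_0+o(1))}=M^{-1+\delta^2-o(1)}.$$
With probability tending to one, at least one of them does so. On every event, $-\log\langle V\rangle\le\log M+Bn'$. Hence
$$\Psi((n+1)M)\le\log M-n'(K_0-K_1)+o(n)\le n\big(K_1+O(\delta)+o(1)\big).$$

In (21), let $\pi$ place exactly one relocation in each period of $nM$ steps, uniformly among the first $M$ steps of the period. All intervals then have length at most $(n+1)M$. The divergence per period is
$$\log\frac1{qM}+O(qMn)=n\big((1/\sigma_0-1)K_0+O(\delta)+o(1)\big).$$
Adding the two contributions and dividing by $nM$ gives $\limsup MR^{\rm ol}\le\mathcal D(\sigma_0)+O(\delta)$. ∎
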